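\documentclass[11pt,a4paper]{article}
\usepackage[margin=28mm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[hidelinks]{hyperref}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\RR}{\mathbb R}
\newcommand{\EE}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\ii}{\mathrm i}
\newcommand{\dist}{\operatorname{dist}}

\title{An Integral Test for the Batch Size of\\ Stochastic Approximation with Expectation Constraints}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine how much sampling per iteration a Robbins--Monro method needs
for nonconvex problems with expectation inequality constraints. Such a method
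stores only its iterate and applies one fixed finite-variance rule to a fresh
batch of $N$ samples. Under a mild growth condition on $\omega$, a convergent
rule with $\PP(N\ge t)=O(e^{-\omega(t)})$ exists if and only if
$\int_1^\infty\sqrt{\omega(t)}\,t^{-3/2}dt<\infty$. Hence every rule with
bounded, Poisson, or geometric batches fails, and the tail $\exp(-t/\log^a t)$
is attainable exactly when $a>2$. The convergent rule needs only an extended
constraint qualification and two moments of the oracle. Almost surely, all
accumulation points of a bounded run satisfy the Karush--Kuhn--Tucker
conditions, without a Sard condition and without smoothness of the subproblem
solution map. When these points are nondegenerate, the usual stationarity rate
of stochastic gradient descent is retained. Finally, the least fixed batch size
that reaches accuracy $\varepsilon$ is of order $\log(1/\varepsilon)$.
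\end{abstract}

\section{Introduction}

This paper concerns the program
\begin{equation}\label{eq:prob}
 \min_{x\in\RR^n}F(x)\qquad\text{subject to}\qquad C_i(x)\le0,\quad i=1,\ldots,m,
\end{equation}
in which $F$ and $C_i$ are smooth, possibly nonconvex, expectations. An oracle
supplies unbiased samples of $\nabla F(x)$, $C(x)$, and $\nabla C(x)$. Without
constraints, stationary points are found by the recursion of Robbins and
Monro~\cite{rm},
\begin{equation}\label{eq:iter}
 x^{\nu+1}=x^\nu+\gamma^\nu\widetilde d^\nu,
\end{equation}
where $\widetilde d^\nu$ is computed from fresh samples by the same rule at
every step. With constraints, the useful directions are nonlinear functions of
the unknown means, and substituting sample averages biases them.

Most methods respond by leaving the form~\eqref{eq:iter}. They store
multipliers or running averages, or they let batch sizes or barrier parameters
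vary with $\nu$ \cite{cssca,li,liu,fang}. The ghost stochastic approximation of
Choudhary, Facchinei, Kungurtsev, Lampariello, and Scutari~\cite{ghost} keeps
the form. It estimates the solution of the quadratic subproblem of
\cite{ghostdet} by randomized multilevel Monte Carlo~\cite{bgp}, using a batch
size with a power-law tail. Its guarantee is conditional in two ways. The
estimator needs a decay rate which, by \cite[Section~4.4]{ghost}, can fail on
the boundary of a single noisy linear constraint. Stationarity of all
accumulation points also needs a weak Sard condition. This leaves open whether
\emph{any} rule makes~\eqref{eq:iter} converge under a constraint qualification
alone, and how large its batches must be.

Our main result, Theorem~\ref{th:main}, answers both questions. Let
$\omega:[1,\infty)\to[0,\infty)$ be nondecreasing. A convergent finite-variance
rule whose batch size satisfies $\PP(N\ge t)=O(e^{-\omega(t)})$ exists if
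\begin{equation}\label{eq:test}
 \int_1^\infty\frac{\sqrt{\omega(t)}}{t^{3/2}}\,dt<\infty .
\end{equation}
If the integral diverges and $\omega(t)/t^\delta$ is eventually nondecreasing
for some $\delta>0$, no such rule exists, even for $n=m=1$ and even if $N$ is
chosen sequentially. In terms of moments no growth condition is needed: for a
nondecreasing sequence $(b_k)$, the bound $(\EE N^k)^{1/k}=O(b_k)$ is
attainable exactly when $\sum_k(kb_k)^{-1/2}<\infty$.

The positive half rests on giving up unbiasedness. It is enough that the mean
of $\widetilde d^\nu$ be a positive multiple of an approximate subproblem
solution, and such a mean can be made smooth across every change of active set.
With a modified relaxation, this removes both extra hypotheses of~\cite{ghost}.
The negative half rests on a sign obstruction. Light tails make the mean
direction a quasi-analytic function of the data, and no nonzero such function
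points toward the solution on all sides of a weakly active constraint.

A second result, Theorem~\ref{th:bounded}, measures how close bounded batches
come. Accuracy $\varepsilon$ requires, and is achieved by, a batch of order
$\log(1/\varepsilon)$.

Several tools are borrowed. The Moreau envelope was used as a stochastic
Lyapunov function by Davis and Drusvyatskiy~\cite{dd}. Our estimator combines
the Poisson estimator \cite{wagner,beskos} with Ingham's compactly supported
functions~\cite{ingham}. Nacu and Peres~\cite{np} related sample-size tails to
smoothness and analyticity for a \emph{prescribed} function of a mean; see also
\cite{chopin}. Here no function is prescribed. Bounded batches give polynomial
mean equations, a fact used for lower bounds in~\cite{elicit}. For polynomials
the sign obstruction is that of Minsky and Papert~\cite{mp}. Its sharp
logarithmic form is due to Beigel, Reingold, and Spielman~\cite{brs}, who used
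Newman's rational functions~\cite{newman}, and to Sherstov~\cite{sherstov}.

Cost means oracle calls throughout; we do not bound the arithmetic cost of the
rules. The negative results concern~\eqref{eq:iter} with a fixed rule. They do
not cover auxiliary variables or rules that change with $\nu$.

Section~\ref{s:pop} describes the admissible mean directions, and
Section~\ref{s:conv} proves convergence for them. Section~\ref{s:est} realizes
one of them with light-tailed batches. Section~\ref{s:nec} completes the
integral test, and Section~\ref{s:bounded} treats bounded batches.

\paragraph{Notation.}
We write $\|\cdot\|$ for the Euclidean norm, $t_+$ for the positive part, and
$\ii=\sqrt{-1}$. The feasible set is $X$, and the set of Karush--Kuhn--Tucker
(KKT) points is $\mathcal S$. The letter $K$ denotes finite constants that may
change between occurrences and never depend on the stepsizes.

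\section{Population directions and their tolerances}\label{s:pop}

A coefficient tuple is $z=(g,c,A)\in\RR^p$, where $p=n+m+nm$ and $A$ has
columns $a_1,\ldots,a_m$. Put $z_x=(\nabla F(x),C(x),\nabla C(x))$. The
following assumption is in force throughout.

\begin{assumption}[Problem and oracle]\label{as:prob}
The functions $F$ and $C_i$ have locally Lipschitz gradients on $\RR^n$. Oracle
calls at $x$ return independent copies of a vector $Z_x$, whose law is
measurable in $x$. We have $\EE Z_x=z_x$, and $\EE\|Z_x\|^2$ is bounded on
bounded sets.
\end{assumption}

Define the continuous functions
\[
 \phi(z)=\max\{0,c_1,\ldots,c_m\},\quad
 q(z)=\min_{\|w\|\le1}\max_i(c_i+a_i^Tw),\quad
 \kappa(z)=\Bigl(\frac{\phi(z)+q(z)}2\Bigr)_+ .
\]
Let $\Omega=\{z:q(z)<\phi(z)\}$ and $U=\{x:z_x\in\Omega\}$. Both sets are open.
A tuple lies in $\Omega$ exactly when some $w$ has $a_i^Tw<0$ for all $i$ with
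$c_i=\phi(z)$. Thus $U$ is the set where the extended Mangasarian--Fromovitz
constraint qualification (eMFCQ) of \cite{ghost,ghostdet} holds. On $\Omega$ we
have $q<\kappa\le\phi$, and $\kappa<\phi$ whenever $\phi>0$.

For $z\in\Omega$ let $Q_z(v)=g^Tv+\frac12\|v\|^2$ and
\begin{equation}\label{eq:qp}
 d(z)=\arg\min\{Q_z(v):c_i+a_i^Tv\le\kappa(z),\ i=1,\ldots,m\}.
\end{equation}
We abbreviate $\phi(z_x)$ and $d(z_x)$ to $\phi(x)$ and $d(x)$. The relaxation
in~\cite{ghost} takes the positive part before averaging. Taking it afterwards
makes $\kappa$ vanish near every feasible tuple of $\Omega$, which is needed in
Lemma~\ref{lem:envelope}.

\subsection{Approximate solutions of the subproblem}

\begin{lemma}[Multipliers and continuity]\label{lem:qp}
Problem~\eqref{eq:qp} has multipliers $\lambda\ge0$, all of which satisfy
\begin{equation}\label{eq:mult}
 \|\lambda\|_1\le\frac{(\|g\|+1)^2}{2(\kappa(z)-q(z))}.
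\end{equation}
The map $d$ is continuous on $\Omega$. For $x\in U$, $d(x)=0$ if and only if
$x\in\mathcal S$.
\end{lemma}
\begin{proof}
A vector $w$ attaining $q(z)$ is strictly feasible, so multipliers exist. Since
$d$ minimizes the Lagrangian,
\[
 -\tfrac12\|g\|^2\le Q_z(d)\le Q_z(w)-(\kappa-q)\|\lambda\|_1
 \le\|g\|+\tfrac12-(\kappa-q)\|\lambda\|_1 .
\]
This is~\eqref{eq:mult}. Thus $\lambda$ and $d=-g-A\lambda$ are locally
bounded. A limit of primal--dual solutions satisfies the optimality conditions
of the limiting problem, so uniqueness gives continuity. If $d=0$, then
$\phi\le\kappa$, which forces $\phi=\kappa=0$. When $\phi=\kappa=0$, the
optimality conditions for $v=0$ are the KKT conditions of~\eqref{eq:prob}.
\end{proof}

For $z\in\Omega$ define the closed convex set
\[
 \mathcal D(z)=\bigl\{v:\ v\text{ is feasible in \eqref{eq:qp}},\
 Q_z(v)\le Q_z(d(z))+\tfrac1{32}\|d(z)\|^2\bigr\}.
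\]
Strong convexity gives
\begin{equation}\label{eq:close}
 \|v-d(z)\|\le\tfrac14\|d(z)\|\qquad(v\in\mathcal D(z)).
\end{equation}
A tuple with $d(z)=0$ is \emph{nondegenerate} if its active columns $a_i$ are
linearly independent and their multipliers are positive. Let
$\mathcal O\subset\Omega$ consist of the nondegenerate tuples and the tuples
with $d(z)\ne0$.

\begin{lemma}[Local rational selections]\label{lem:local}
Every $z_0\in\mathcal O$ is the center of an open ball $B\subset\Omega$ for
which there are a polynomial map $P$ and a polynomial $\Delta$ with
$\Delta(z)>0$ and $P(z)/\Delta(z)\in\mathcal D(z)$ for all $z\in B$.
\end{lemma}
\begin{proof}
Suppose $d(z_0)\ne0$, and let $w$ attain $q(z_0)$. For small $t>0$, the vector
$(1-t)d(z_0)+tw$ satisfies all inequalities defining $\mathcal D(z_0)$
strictly. By continuity this constant vector lies in $\mathcal D(z)$ for $z$
near $z_0$.

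Suppose $z_0$ is nondegenerate with active set $I$. Then $\kappa=0$ near $z_0$.
Put $\lambda_I=(A_I^TA_I)^{-1}(c_I-A_I^Tg)$ and $v=-g-A_I\lambda_I$. Near $z_0$
the constraints in $I$ hold with equality at $v$, the others hold strictly, and
$\lambda_I>0$. Hence $v=d(z)$. Take $\Delta=\det(A_I^TA_I)$, or $\Delta=1$ if
$I$ is empty.
\end{proof}

\begin{definition}[Ghost field]
A continuous map $T:\RR^p\to\RR^n$ is a \emph{ghost field} if there is a
continuous function $\alpha\ge0$, positive on $\mathcal O$, such that
$T(z)\in\alpha(z)\mathcal D(z)$ for every $z\in\Omega$.
\end{definition}

\subsection{A Lyapunov function with an upper quadratic bound}

The exact penalty used in~\cite{ghost} is a maximum, so centered noise can
raise its mean at first order. We use a minimum instead.

\begin{lemma}[Envelope descent]\label{lem:envelope}
Let $\chi\subset U$ be compact and meet $X$. For some $\mu>0$ there are bounded
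Borel maps $V$ and $s$ on $\chi_\mu=\{x\in\chi:\dist(x,X\cap\chi)\le\mu\}$ such
that, for $x,y\in\chi_\mu$ and $v\in\mathcal D(z_x)$,
\[
 V(y)\le V(x)+s(x)^T(y-x)+\frac{\|y-x\|^2}{2\mu},\qquad
 s(x)^Tv\le-\frac3{16}\|d(x)\|^2 .
\]
\end{lemma}
\begin{proof}
Let $\chi'\subset U$ be a compact neighborhood of $\chi$. On a ball containing
$\chi'$, let $G$ bound $\|\nabla F\|$ and let $L$ be a Lipschitz constant for
all the gradients. Choose $\tau>0$ with $q(z_y)\le-2\tau$ on $X\cap\chi'$. Set
\[
 V(x)=\min_{y\in X\cap\chi'}\Bigl\{F(y)+\frac{\|y-x\|^2}{2\mu}\Bigr\}.
\]
Let $\hat x$ be the lexicographically first minimizer, $u=\hat x-x$, and
$s=-u/\mu$. Using $\hat x$ as a candidate in $V(y)$ proves the first
inequality.

Fix $x\in\chi_\mu$ and write $z_x=(g,c,A)$. Comparison with a nearest point of
$X\cap\chi$ gives $\|u\|^2/(2\mu)\le\mu/2+G(\|u\|+\mu)$, so $\|s\|\le2G+1$. For
small $\mu$, uniformly in $x$, it follows that $\hat x$ is interior to $\chi'$.
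Also $q(z_x)\le-\tau$ and $\kappa(z_x)=0$. The constraint qualification at
$\hat x$ gives
\[
 s=\nabla F(\hat x)+\nabla C(\hat x)\hat\lambda,\qquad
 \hat\lambda\ge0,\qquad \hat\lambda_iC_i(\hat x)=0 .
\]
Multiplying by a vector attaining $q(z_{\hat x})$ yields
$2\tau\|\hat\lambda\|_1\le3G+1$. With~\eqref{eq:mult}, we obtain a bound
$\Lambda$, independent of $\mu$, for both $\|\hat\lambda\|_1$ and
$\|\lambda\|_1$.

Taylor's inequality reads $|C_i(\hat x)-c_i-a_i^Tu|\le\frac L2\|u\|^2$.
Evaluating the Lagrangian of~\eqref{eq:qp} at $u$ therefore gives
$Q_{z_x}(d)\le Q_{z_x}(u)+\frac12\Lambda L\|u\|^2$. For $v\in\mathcal D(z_x)$
we have $\|d\|^2/32\le\|v\|^2/18$ by~\eqref{eq:close}, and hence
\[
 g^T(v-u)\le-\tfrac49\|v\|^2+\tfrac12(1+\Lambda L)\|u\|^2 .
\]
If $\hat\lambda_i>0$, then $a_i^T(v-u)\le-c_i-a_i^Tu\le\frac L2\|u\|^2$.
Moreover, $\|s-g-A\hat\lambda\|\le L(1+\Lambda)\|u\|$. These three bounds and
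Young's inequality give
\[
 s^T(v-u)\le-\tfrac13\|v\|^2+K\|u\|^2,
\]
with $K$ independent of $\mu$. Since $s^Tu=-\|u\|^2/\mu$, any $\mu\le1/K$ gives
$s^Tv\le-\|v\|^2/3$. Apply~\eqref{eq:close} once more.
\end{proof}

\section{Sampling rules and convergence}\label{s:conv}

\begin{definition}[Sampling rule]
A \emph{rule} receives a point $x$ and a random seed, reads independent samples
$Z_1,Z_2,\ldots$ up to a finite stopping time $N$, and returns a vector
$\widetilde d$ that is a measurable function of what it has seen. It is
\emph{regular} if:
\begin{enumerate}
\item for each $\sigma$, $\EE\|\widetilde d\|^2$ is bounded over all $x$ and
all sample laws with $\EE\|Z_1\|^2\le\sigma^2$;
\item for each such sample law, $\EE\widetilde d$ is continuous in $x$.
\end{enumerate}
It \emph{has tail $\omega$} if $\PP(N\ge t)\le Ke^{-\omega(t)}$ for $t\ge1$.
All bounds on $N$ are understood to be uniform in $x$ and in the sample law.
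\end{definition}

The second condition is automatic for a rule that looks only at its samples.
In~\eqref{eq:iter} the rule is applied at $x^\nu$ with a fresh seed and fresh
oracle calls. The stepsizes are deterministic and positive, with
$\sum_\nu\gamma^\nu=\infty$ and
$\|\gamma\|^2:=\sum_\nu(\gamma^\nu)^2<\infty$. We write $h(x)$ for the mean
output at $x$, and $M_\nu=\widetilde d^\nu-h(x^\nu)$.

\begin{definition}[Consistency]
A rule is \emph{consistent} if the following holds for every problem and every
$x^0$ such that $\{x:\phi(x)\le\bar\phi\}$ is a compact subset of $U$ for some
$\bar\phi>\phi(x^0)$: the probability that $\dist(x^\nu,\mathcal S)\to0$ tends
to one as $\|\gamma\|\to0$.
\end{definition}

This weak requirement makes the negative results stronger. The rule we
construct satisfies more.

\subsection{Auxiliary lemmas}

In both lemmas the rule is regular and $h$ is continuous. The first is the
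standard supermartingale argument, as in~\cite{bt}.

\begin{lemma}[One-sided Lyapunov functions]\label{lem:lyap}
Let $V,s$ be bounded Borel maps on a compact set $E$, and let $\psi\ge0$ be
continuous on $E$. Suppose that, for $x,y\in E$,
\[
 V(y)\le V(x)+s(x)^T(y-x)+K\|y-x\|^2,\qquad s(x)^Th(x)\le-\psi(x).
\]
Almost surely, if $x^\nu\in E$ for all $\nu\ge\nu_0$, then
$\sum_{\nu\ge\nu_0}\gamma^\nu\psi(x^\nu)<\infty$ and $\psi$ vanishes at every
accumulation point.
\end{lemma}
\begin{proof}
Restrict all sums to the indices with $x^\nu\in E$. Then $\sum\gamma^\nu M_\nu$
and $\sum\gamma^\nu s(x^\nu)^TM_\nu$ are $L^2$-bounded martingales, and
$\sum\|x^{\nu+1}-x^\nu\|^2$ has finite mean. All three converge almost surely.
Summing the inequality for $V$ proves the first assertion.

Suppose $\psi(\bar x)>0$ at an accumulation point, and choose $r>0$ with
$\psi\ge\psi(\bar x)/2$ within distance $2r$ of $\bar x$. The stepsizes used in
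this ball have a finite sum. The iterates therefore leave it infinitely often,
and make infinitely many disjoint passages from distance at most $r$ to
distance more than $2r$. The drift accumulated during a passage tends to zero
because $h$ is bounded on $E$. The accumulated noise tends to zero because its
series converges. This contradicts a displacement of at least $r$.
\end{proof}

\begin{lemma}[Feasibility and confinement]\label{lem:feas}
Let $\chi$ be compact, and suppose $\nabla C_i(x)^Th(x)<0$ whenever $x\in\chi$
and $C_i(x)=\phi(x)>0$. Almost surely, if the iterates stay in $\chi$, then
$\phi(x^\nu)\to0$. If $\chi=\{\phi\le\bar\phi\}$ and $\phi(x^0)<\bar\phi$, they
stay in $\chi$ with probability at least $1-K\|\gamma\|^2$.
\end{lemma}
\begin{proof}
Fix $0<t_1<t_2$ and let $\phi_\tau=\tau\log\sum_ie^{C_i/\tau}$. By compactness
there is $\delta>0$ such that, on $\chi\cap\{\phi\ge t_1\}$, we have
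$\nabla C_i^Th\le-\delta$ whenever $C_i\ge\phi-\delta$. The other indices have
total weight at most $me^{-\delta/\tau}$ in $\nabla\phi_\tau$. Take $\tau$ so
small that $\nabla\phi_\tau^Th<0$ on this set and $\tau\log m<t_2-t_1$.

The function $V=(\phi_\tau-t_2)_+^2$ has a locally Lipschitz gradient, and both
vanish where $\phi\le t_1$. On $\chi$, the function $\psi=-\nabla V^Th$ is
nonnegative, and it is positive where $\phi>t_2$. Lemma~\ref{lem:lyap} gives
$\limsup\phi(x^\nu)\le t_2$. Let $t_2\downarrow0$ along a sequence.

For the last assertion take $\phi(x^0)<t_1<t_2<\bar\phi$, and put
$\bar V=(\bar\phi-t_2)^2$ and $W=\min\{V,\bar V\}$. Then $W(x^0)=0$ and
$\{W<\bar V\}\subset\chi$. If $W(x)<\bar V$, then for every $y\in\RR^n$
\[
 W(y)\le W(x)+\nabla V(x)^T(y-x)+K\|y-x\|^2 .
\]
This follows from Taylor's inequality when $\|y-x\|\le1$, and from boundedness
otherwise. So $W(x^\nu)$, stopped on reaching $\bar V$, has mean at most
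$K\|\gamma\|^2$. Markov's inequality finishes the proof.
\end{proof}

\subsection{Almost-sure stationarity}

\begin{theorem}[Convergence without a Sard condition]\label{th:conv}
Suppose a regular rule has mean $h(x)=T(z_x)$ on every problem, where $T$ is a
ghost field. Then the rule is consistent. Moreover, for all stepsizes as above,
almost surely on the event that the iterates stay in a compact subset of $U$:
\begin{enumerate}
\item every accumulation point is a KKT point of~\eqref{eq:prob};
\item if all accumulation points have nondegenerate tuples, then
$\sum_\nu\gamma^\nu\|d(x^\nu)\|^2<\infty$.
\end{enumerate}
\end{theorem}
\begin{proof}
By a countable exhaustion of $U$, it suffices to treat runs that stay in one
compact set $\chi\subset U$. If $C_i(x)=\phi(x)>0$, then $z_x\in\mathcal O$ and
$\nabla C_i(x)^Th(x)\le\alpha(z_x)(\kappa(z_x)-\phi(x))<0$.
Lemma~\ref{lem:feas} gives $\phi(x^\nu)\to0$. Thus $\chi$ meets $X$, and the
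iterates eventually remain in the set $\chi_\mu$ of Lemma~\ref{lem:envelope}.

Apply Lemma~\ref{lem:lyap} with $\psi(x)=\frac3{16}\alpha(z_x)\|d(x)\|^2$. This
function vanishes only on $\mathcal S$, which proves the first assertion. Under
the hypothesis of the second, $\liminf\alpha(z_{x^\nu})>0$, so the second
follows too. Consistency follows from the last part of Lemma~\ref{lem:feas}.
\end{proof}

With $\gamma^\nu=(\nu+2)^{-1/2}/\log(\nu+2)$, the second assertion gives
$\min_{j\le\nu}\|d(x^j)\|^2=O(\nu^{-1/2}\log\nu)$. This is the familiar
almost-sure rate of unconstrained stochastic gradient descent.

\section{Estimation of the direction up to a positive factor}\label{s:est}

Assume~\eqref{eq:test} throughout this section. By monotonicity it is
equivalent to $\sum_k2^{-k}\sqrt{\omega(4^k)}<\infty$, and it implies
$\omega(t)=o(t)$. We build a ghost field with a rapidly decaying Fourier
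transform and estimate one Fourier mode at a time.

\subsection{Fourier modes and localized weights}

\begin{lemma}[Poisson estimator]\label{lem:poisson}
Let $N$ be Poisson with mean $\tau$, independent of the samples, and let
$Y=\prod_{j=1}^N(1+\ii\xi^TZ_j/\tau)$ with $\xi\in\RR^p$. Then
\[
 \EE Y=\exp(\ii\xi^T\EE Z_1),\qquad
 \EE|Y|^2=\exp\bigl(\EE(\xi^TZ_1)^2/\tau\bigr).
\]
\end{lemma}
\begin{proof}
Condition on $N$ and use $\EE t^N=e^{\tau(t-1)}$.
\end{proof}

For $\ell\ge0$ define
\[
 y_\ell=\sum_{k\ge0}2^{-|k-\ell|-k}\sqrt{\omega(4^{k+2})+k+1},\qquad
 \omega_\ell=4^\ell y_\ell^2,\qquad R_\ell=4^\ell y_\ell .
\]
Then $\sum y_\ell<\infty$ and $\frac12\le y_{\ell+1}/y_\ell\le2$. Consequently
$R_{\ell+1}\ge2R_\ell$, $R_\ell=O(4^\ell)$, and
\begin{equation}\label{eq:scales}
 \omega_\ell\ge\omega(4^{\ell+2})+\ell+1,\qquad
 R_\ell^2=4^\ell\omega_\ell,\qquad
 \omega_\ell/R_{\ell-1}\le8y_\ell\quad(\ell\ge1).
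\end{equation}
Choose $1\le\beta_\ell\uparrow\infty$ with $\sum\beta_\ell y_\ell<\infty$. Put
$R_{-1}=0$ and $\Xi_\ell=\{\xi:R_{\ell-1}\le\|\xi\|_\infty<R_\ell\}$. For a
scalar or vector function $f(z)=\int\widehat f(\xi)e^{\ii\xi^Tz}d\xi$, set
\[
 \|f\|_*=\sum_{\ell\ge0}e^{\beta_\ell\omega_\ell}
 \int_{\Xi_\ell}\|\widehat f(\xi)\|\,d\xi .
\]
This norm dominates the supremum norm.

\begin{lemma}[Localized weights]\label{lem:bump}
For every open ball $B$ with center $z_0$ there is a continuous $\varphi\ge0$,
supported in $B$, such that $\varphi(z_0)>0$ and $\|P\varphi\|_*<\infty$ for
every polynomial $P$.
\end{lemma}
\begin{proof}
For $\ell\ge1$ let $k_\ell=\lceil2\beta_\ell\omega_\ell\rceil$ and
$r_\ell=6/R_{\ell-1}$. By~\eqref{eq:scales}, $\sum k_\ell r_\ell<\infty$. Take
$\ell_0$ so large that $R_{\ell_0-1}\ge2$ and that
$r=\sum_{\ell\ge\ell_0}k_\ell r_\ell$ makes $2r\sqrt p$ smaller than the radius
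of $B$. Add independent random vectors, $k_\ell$ of them uniform on
$[-r_\ell,r_\ell]^p$ for each $\ell\ge\ell_0$. The sum lies in $[-r,r]^p$ and
has the entire characteristic function
\[
 \Phi(\zeta)=\prod_{\ell\ge\ell_0}\prod_{j=1}^p
 \Bigl(\frac{\sin r_\ell\zeta_j}{r_\ell\zeta_j}\Bigr)^{k_\ell}.
\]
For complex $t$ we have
$|\sin t/t|\le e^{|\operatorname{Im}t|}\min\{1,1/|t|\}$. Let $\xi\in\Xi_\ell$
with $\ell\ge\ell_0$, and let $\zeta\in\mathbb C^p$ satisfy
$\|\zeta-\xi\|_\infty\le1$. Some coordinate has $|r_\ell\zeta_j|\ge3$, so
$|\Phi(\zeta)|\le e^{pr}3^{-k_\ell}$. By Cauchy's estimates, each partial
derivative of $\Phi$ is $O(e^{-2\beta_\ell\omega_\ell})$ on $\Xi_\ell$.

The volume of $\Xi_\ell$ is $O(4^{p\ell})$, while
$\beta_\ell\omega_\ell/\ell\to\infty$. The sum therefore has a continuous
density whose product with any polynomial has finite norm $\|\cdot\|_*$. This
property is invariant under translation. Translate the density so that it is
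positive at $z_0$.
\end{proof}

\subsection{The rule}

\begin{theorem}[Light-tailed realization of a ghost field]\label{th:est}
Under~\eqref{eq:test} there are a ghost field $T$ and a regular rule with tail
$\omega$ such that $\EE\widetilde d=T(\EE Z_1)$ for every sample law with a
finite second moment. The rule depends only on $n$, $m$, and $\omega$. It does
not read $x$, and its batch size is independent of the samples.
\end{theorem}
\begin{proof}
\emph{The field.}
Apply Lemmas~\ref{lem:local} and~\ref{lem:bump} at each point of $\mathcal O$.
Select countably many of the resulting triples $(P_j,\Delta_j,\varphi_j)$,
$j\ge1$, so that the open sets $\{\varphi_j>0\}$ cover $\mathcal O$. Choose
$t_j>0$ with $t_j(\|\varphi_jP_j\|_*+\|\varphi_j\Delta_j\|_*)\le2^{-j}$, and put
\[
 T=\sum_jt_j\varphi_jP_j,\qquad \alpha=\sum_jt_j\varphi_j\Delta_j .
\]
Both are continuous, $\|T\|_*\le1$, and $\alpha>0$ on $\mathcal O$. Where
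$\alpha(z)=0$, every $\varphi_j(z)$ vanishes and $T(z)=0$. Elsewhere
$T(z)/\alpha(z)$ is a countable convex combination of points
$P_j(z)/\Delta_j(z)$ of the closed convex set $\mathcal D(z)$. Thus $T$ is a
ghost field.

\emph{The estimator.}
Let $J_\ell=\int_{\Xi_\ell}\|\widehat T\|\le e^{-\beta_\ell\omega_\ell}$. Draw
level $\ell$ with probability $e^{-\omega_\ell}$. These probabilities sum to
less than one by~\eqref{eq:scales}. With the remaining probability, or if
$J_\ell=0$, return zero without sampling. Otherwise draw $\xi\in\Xi_\ell$ with
density $\|\widehat T\|/J_\ell$, form $Y$ as in Lemma~\ref{lem:poisson} with
$\tau=4^\ell$, and return
\[
 \widetilde d=e^{\omega_\ell}J_\ell\operatorname{Re}
 \Bigl(\frac{\widehat T(\xi)}{\|\widehat T(\xi)\|}\,Y\Bigr).
\]
If $\EE\|Z_1\|^2\le\sigma^2$, then
$\EE(\xi^TZ_1)^2/4^\ell\le p\sigma^2\omega_\ell$ on $\Xi_\ell$. Hence
\[
 \EE\|\widetilde d\|^2\le
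 \sum_\ell\exp\bigl((1+p\sigma^2-2\beta_\ell)\,\omega_\ell\bigr)<\infty .
\]
Fubini's theorem now gives $\EE\widetilde d=\operatorname{Re}\int\widehat
T(\xi)e^{\ii\xi^T\EE Z_1}d\xi=T(\EE Z_1)$.

\emph{The batch size.}
By~\eqref{eq:scales}, the levels with $4^{\ell+2}>t$ have total probability at
most $e^{-\omega(t)}$. At any other level $\tau\le t/16$, so the conditional
probability of $N\ge t$ is at most $e^{(e^2-1)\tau-2t}\le e^{-t}$. Since
$\omega(t)=o(t)$, the rule has tail $\omega$.
\end{proof}

\begin{remark}[Other directions]
The proof uses only Lemma~\ref{lem:local} and the fact that $\mathcal D(z)$ is
closed and convex. For any continuous map $G$ and any $\delta>0$, it applies to
$\mathcal D(z)=\{v:\|v-G(z)\|\le\delta\|G(z)\|\}$ and $\mathcal O=\{G\ne0\}$.
Up to a positive factor and an arbitrarily small relative error, every
continuous function of a mean can thus be estimated with finite variance and
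tail $\omega$.
\end{remark}

\section{Why lighter tails do not suffice}\label{s:nec}

\subsection{A family of scalar problems}

Fix a smooth function $\Gamma$ with $|\Gamma|\le\frac12$, $|\Gamma'|\le1$, and
$\Gamma(x)=x$ on $[-\frac14,\frac14]$. Require also $\Gamma'<0$ on
$(-\infty,-1)$, $\Gamma'>0$ on $(-1,\infty)$, and $\Gamma(\pm\infty)=\frac12$.
For $\theta\in[-\frac14,\frac14]^2$, the \emph{test problem} has $n=m=1$ and
\[
 F'(x)=\min\{\tfrac12,\max\{-\tfrac12,x\}\}-\theta_1,\qquad
 C(x)=\Gamma(x)-\theta_2 .
\]
Near the origin it minimizes $\frac12(x-\theta_1)^2$ subject to $x\le\theta_2$.
The objective is convex, the feasible set is an interval, and eMFCQ holds
everywhere. The only KKT point is $x^*=\min\{\theta_1,\theta_2\}$. Every
starting point meets the condition in the definition of consistency. The oracle
returns two independent signs with means $F'(x)$ and $C(x)$, together with the
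exact value of $C'(x)$.

Fix a regular rule. For $|x|<\frac18$ and $|u|,|v|<\frac12$, let $H_x(u,v)$ be
its mean output at $x$ when the samples are $(-\zeta,-\zeta',1)$, where
$\zeta,\zeta'$ are independent signs with means $u,v$. On a test problem,
\begin{equation}\label{eq:hH}
 h(x)=H_x(u,v),\qquad x^*-x=\min\{u,v\},\qquad
 \text{where }(u,v)=(\theta_1-x,\theta_2-x).
\end{equation}

\begin{lemma}[Moments control derivatives]\label{lem:deriv}
Suppose $(\EE N^k)^{1/k}\le b_k$ for all $k\ge1$, where $1\le b_k<\infty$. Then
$H_x$ is smooth. For $k\ge1$, its $k$th derivative along any unit vector is
bounded, uniformly in $x$, by
\[
 B_k=Ke^{10k}(k\,b_{10k})^{k/2}\,b_{10k}.
\]
In particular, $h$ is continuous on $(-\frac18,\frac18)$ for each test problem.
\end{lemma}
\begin{proof}
Write $H_x=\sum_{j\ge0}H^{(j)}$, where
$H^{(j)}=\EE[\widetilde d\,\mathbf1_{\{N=j\}}]$. Because $N$ is a stopping
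time, $H^{(j)}$ is a polynomial of degree at most $j$ in each of $u,v$. For
complex $s,t$, with the expectation taken at $(u,v)$,
\[
 H^{(j)}(u+s,v+t)=\EE[\widetilde d\,\mathbf1_{\{N=j\}}\mathcal L],\qquad
 \mathcal L=\prod_{i=1}^j(1+s\eta_i)(1+t\eta_i').
\]
Here $\eta_i=\zeta_i/(1+u\zeta_i)$ and $\eta'_i=\zeta'_i/(1+v\zeta'_i)$ are
independent, centered, and bounded by $2$. Hoeffding's lemma gives
\[
 \EE|1+s\eta_i|^4\le
 \EE\exp\bigl(4\eta_i\operatorname{Re}s+8|s|^2\bigr)\le e^{40|s|^2}.
\]
By H\"older's inequality with exponents $2,4,4$,
\[
 |H^{(j)}(u+s,v+t)|\le K\,\PP(N=j)^{1/4}e^{10j(|s|^2+|t|^2)} .
\]
For $j\ge1$, Cauchy's estimate on a circle of radius $\sqrt{k/j}$ bounds the
$k$th directional derivatives of $H^{(j)}$ by
$Ke^{10k}(kj)^{k/2}\PP(N=j)^{1/4}$. Put $b=b_{10k}$. Markov's inequality gives
$\PP(N=j)\le\min\{1,(b/j)^{10k}\}$, so
\[
 j^{k/2}\PP(N=j)^{1/4}\le b^{k/2}\min\{1,b^2/j^2\}.
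\]
The right side sums over $j\ge1$ to at most $2b^{k/2+1}$. All differentiated
series therefore converge uniformly, with the stated bound. Finally, $H_x(u,v)$
is continuous in $x$ and uniformly Lipschitz in $(u,v)$, so $h$ is continuous.
\end{proof}

\begin{lemma}[The corner forces flatness]\label{lem:corner}
If $H$ is smooth and $H(u,v)\min\{u,v\}\ge0$ near the origin, then $H$ and all
its derivatives vanish there.
\end{lemma}
\begin{proof}
Otherwise let $P$ be the first nonzero homogeneous term of the Taylor series at
the origin, of degree $k$. It is the limit of $t^{-k}H(tu,tv)$ as
$t\downarrow0$. So $P\ge0$ on the first quadrant and $P\le0$ on the other
three. Now use $P(-u,-v)=(-1)^kP(u,v)$. If $k$ is even, $P$ vanishes on the
first and third quadrants. If $k$ is odd, it vanishes on the second and fourth.
In both cases $P=0$, a contradiction.
\end{proof}

\begin{lemma}[Blocking intervals]\label{lem:block}
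On a test problem, suppose $h(x)(x-x^*)\ge0$ on a compact interval $I$ of
positive length with $x^*\notin I$. Start at the endpoint of $I$ farther from
$x^*$. With probability at least $1-K\|\gamma\|^2$, no iterate reaches or
passes the other endpoint.
\end{lemma}
\begin{proof}
Take a smooth monotone $W:\RR\to[0,1]$ that equals one on the side of $I$
containing $x^*$ and zero on the other side. Then $W'h\le0$ everywhere and
$W''$ is bounded. The samples are bounded, so $\EE|\widetilde d|^2$ is bounded
uniformly in $x$. Each step therefore raises the conditional mean of $W$ by at
most $K(\gamma^\nu)^2$. Stop when $W=1$ and apply Markov's inequality.
\end{proof}

\subsection{The integral test}

We use the Denjoy--Carleman theorem in the following form
\cite[Theorem~1.3.8]{hormander}. Suppose $f$ is smooth on an interval,
$|f^{(k)}|\le B_k$ for $k\ge1$, and $\sum_kB_k^{-1/k}=\infty$. If $f$ and all
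its derivatives vanish at one point, then $f=0$.

\begin{theorem}[Attainable batch sizes]\label{th:main}\leavevmode
\begin{enumerate}
\item Let $\omega$ be nondecreasing. If~\eqref{eq:test} holds, then for all
$n,m$ there is a consistent regular rule with tail $\omega$. If
\eqref{eq:test} fails and $\omega(t)/t^\delta$ is eventually nondecreasing for
some $\delta>0$, there is none for $n=m=1$.
\item Let $1\le b_1\le b_2\le\cdots$. If $\sum_k(kb_k)^{-1/2}<\infty$, then for
all $n,m$ there is a consistent regular rule with $(\EE N^k)^{1/k}=O(b_k)$. If
the series diverges, there is none for $n=m=1$.
\end{enumerate}
In the positive cases the rule satisfies all conclusions of
Theorem~\ref{th:conv}. In the negative cases, every regular rule with the
stated bound has a test problem and a starting point from which the iterates
stay a fixed distance away from $x^*$ with probability at least
$1-K\|\gamma\|^2$.
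\end{theorem}
\begin{proof}
For a nondecreasing sequence $b_k\ge1$, let $\rho(t)=\#\{k:b_k\le t\}$. Since
$b_k^{-1/2}=\frac12\int_{b_k}^\infty t^{-3/2}dt$ and
$\sqrt\rho\le\sum_{k\le\rho}k^{-1/2}\le2\sqrt\rho$,
\begin{equation}\label{eq:count}
 \sum_k(kb_k)^{-1/2}<\infty\quad\Longleftrightarrow\quad
 \int_1^\infty\sqrt{\rho(t)}\,t^{-3/2}dt<\infty .
\end{equation}

\paragraph{Existence.}
For part~1, combine Theorems~\ref{th:est} and~\ref{th:conv}. For part~2 take
\[
 \omega(t)=2\log t+\sum_k\bigl(\log(t/b_k)\bigr)_+
 =2\log t+\int_1^t\rho(s)\,\frac{ds}s .
\]
Then $\sqrt{\omega(4^j)}\le K\sum_{i\le j}(1+\sqrt{\rho(4^i)})$. Multiplying by
$2^{-j}$ and summing shows that~\eqref{eq:count} implies~\eqref{eq:test}. Also
$e^{-\omega(t)}\le t^{-2}(b_k/t)^k$ for every $k$. The rule of part~1 thus has
$\EE N^k\le Kb_k^k$.

\paragraph{Nonexistence for moments.}
Suppose the series diverges, and absorb the implied constant into $b_k$. By
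monotonicity, $\sum_k(kb_{10k})^{-1/2}=\infty$. The indices with $b_{10k}>k^2$
contribute a finite amount, and the others have $b_{10k}^{1/k}\le3$. Hence the
bounds of Lemma~\ref{lem:deriv} satisfy $\sum_kB_k^{-1/k}=\infty$.

Suppose first that $H_x(u,v)\min\{u,v\}<0$ for some $|x|<\frac18$ and
$|u|,|v|\le\frac18$. Take $\theta=(x+u,x+v)$. By~\eqref{eq:hH},
$h(x)(x-x^*)>0$. This persists on an interval around $x$, and
Lemma~\ref{lem:block} applies.

Otherwise Lemma~\ref{lem:corner} shows that every $H_x$ is flat at the origin.
Apply the Denjoy--Carleman theorem on each line through the origin. It gives
$H_x=0$ on the open disc of radius $\frac12$. For $\theta=0$ we then have $h=0$
on $[\frac1{16},\frac1{10}]$, and Lemma~\ref{lem:block} applies again.

\paragraph{Nonexistence for tails.}
Let $\omega(t)/t^\delta$ be nondecreasing on $[t_0,\infty)$, and suppose
\eqref{eq:test} fails. Put $b_k=\inf\{t\ge t_0:\omega(t)\ge k\}$. Then
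$\rho(t)\ge\lfloor\omega(t)\rfloor$ for $t\ge t_0$, so the series
in~\eqref{eq:count} diverges. For $t>b_k$ we have
$\omega(t)\ge k(t/b_k)^\delta$. A rule with tail $\omega$ therefore satisfies
\[
 \EE N^k\le b_k^k\Bigl(1+Kk\int_1^\infty y^{k-1}e^{-ky^\delta}dy\Bigr)
 \le b_k^k\Bigl(1+Kk\sup_{y\ge1}\bigl(y^2e^{-y^\delta}\bigr)^k\Bigr).
\]
So $(\EE N^k)^{1/k}=O(b_k)$, and the previous case applies.
\end{proof}

Bounded, Poisson, and geometric batch sizes all have a tail
$\omega(t)=\delta t$ and are therefore excluded. If $\omega(t)=t/\log^at$ for
large $t$, then~\eqref{eq:test} holds exactly when $a>2$.

\begin{remark}[Degenerate solutions]
The proof shows that, for any consistent regular rule with bounded moments of
$N$ of every order, each $H_x$ is flat at the origin. On the test problem
$\theta=0$ this gives $h(x)=O(|x|^k)$ for every $k$. So the factor $\alpha$ of
a ghost field realized by such a rule cannot be positive at all degenerate
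tuples.
\end{remark}

\section{The accuracy of bounded batches}\label{s:bounded}

The lower bound below needs a quantitative form of Lemma~\ref{lem:corner}. It
is a version of Sherstov's bound for the intersection of two
majorities~\cite{sherstov}, and we give a direct proof.

\begin{lemma}[A dominant monomial]\label{lem:monomial}
Let $H\ne0$ be a polynomial of degree at most $b$ in each of two variables.
There are $i,j\in\{0,\ldots,b\}$ such that $H(u,v)\min\{u,v\}<0$ at one of the
four points $(\pm25^i,\pm25^j)$.
\end{lemma}
\begin{proof}
Write $H=\sum H_{kl}u^kv^l$, and let $(i,j)$ maximize $|H_{ij}|5^{i^2+j^2}$. At
the four points, the modulus of the term $(k,l)$ is at most
$5^{-(k-i)^2-(l-j)^2}$ times that of the term $(i,j)$. Since
$(\sum_{k\in\mathbb Z}5^{-k^2})^2<2$, the term $(i,j)$ determines the sign of
$H$. The product of the four values of $H$ is thus positive. The product of the
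four values of $\min\{u,v\}$ is negative.
\end{proof}

\begin{theorem}[Logarithmic batches]\label{th:bounded}\leavevmode
\begin{enumerate}
\item For every regular rule with $n=m=1$ and $N\le b$, there are a test problem
and a point $|x^0|\le\frac18$ such that $\inf_\nu|d(x^\nu)|\ge25^{-b}/16$ with
probability at least $1-K\|\gamma\|^2$.
\item Let $\mathcal Z\subset\Omega$ be compact. There is $K_{\mathcal Z}$ such
that, for each $\varepsilon\in(0,\frac12)$, some regular rule with
$N\le K_{\mathcal Z}\log(1/\varepsilon)$ has the following property. Suppose
$\chi=\{\phi\le\bar\phi\}$ is compact, $\phi(x^0)<\bar\phi$, and
$z_x\in\mathcal Z$ on $\chi$. Then $\phi(x^\nu)\to0$ and
$\liminf_\nu\|d(x^\nu)\|\le\varepsilon$ with probability at least
$1-K\|\gamma\|^2$, where $K$ may depend on $\varepsilon$ and on the problem.
\end{enumerate}
\end{theorem}

The tuples of all test problems on $\{\Gamma\le\frac38\}$ form one compact
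subset of $\Omega$, so the two bounds match on that class.

\begin{proof}
\emph{Lower bound.}
Put $\delta=25^{-b}/16$. Each $H_x$ has degree at most $b$ in each variable. If
some $H_x$ is nonzero, apply Lemma~\ref{lem:monomial} to
$H_x(2\delta u,2\delta v)$. This gives a point with
$|u|,|v|\in[2\delta,\frac18]$ and $H_x(u,v)\min\{u,v\}<0$. As in
Theorem~\ref{th:main}, we obtain a blocking interval in $(-\frac18,\frac18)$ at
distance at least $\delta$ from $x^*$. If all $H_x$ vanish, use $\theta=0$ and
$[\frac1{16},\frac1{10}]$.

By Lemma~\ref{lem:block}, it remains to bound $d(y)$ when the near endpoint of
the interval separates $y$ from $x^*$. Write $z_y=(g,c,a)$, with $|a|\le1$. If
$y>x^*$, then $a>0$, $\max\{g,c\}\ge\delta$, and $d=\min\{-g,(\kappa-c)/a\}$.
For $c>0$ the second entry equals $-\min\{c/a,\frac12\}$, so $d\le-\delta$. If
$y<x^*$, then $g\le-\delta$. Either $a\le0$ and $d\ge-g$, or $a>0$,
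$c\le-\delta$, and $d=\min\{-g,-c/a\}$. In both cases $d\ge\delta$.

\emph{A restoring direction.}
Near each point of $\mathcal Z$, some constant vector $w$ has $a_i^Tw\le-3$
whenever $c_i=\phi(z)$. A partition of unity and Weierstrass approximation give
a polynomial map $w(z)$ with the bound $-2$ on all of $\mathcal Z$. By
compactness there is $\delta_0>0$ such that
\begin{equation}\label{eq:w}
 a_i^Tw(z)\le-1\qquad(z\in\mathcal Z,\ c_i\ge\phi(z)-\delta_0).
\end{equation}

\emph{The rule.}
Let $k$ be large and $\tau=2^{-k}$. Implied constants depend only on
$\mathcal Z$. Define
\[
 \hat\lambda_i=\frac{\tau}{c_i^2+\tau^2},\qquad G=g+A\hat\lambda,\qquad
 \overline G=\sum_{|j|\le2k}\frac{2^jG}{\|G\|^2+4^j}.
\]
At $z=z_x$, the vector $G$ is the gradient of $V=F+\sum_i\arctan(C_i/\tau)$.
The vector $\overline G$ is a positive multiple of $G$. Comparison with two
geometric series gives $\|\overline G\|\le4$. On $\mathcal Z$ we have
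$\|G\|\le\tau^{-2}$, so a single term gives $\|\overline G\|\ge\frac25$
whenever $\|G\|\ge\tau$.

Following Newman~\cite{newman}, put
\[
 \Pi(t)=\prod_{|j|\le k}(t+2^j),\qquad
 S(t)=\frac{\Pi(t)^{2r}}{\Pi(t)^{2r}+\Pi(-t)^{2r}} .
\]
The ratio $|\Pi(-t)/\Pi(t)|$ is at most $1$ for $t\ge0$ and at most $\frac13$
on $[\tau,1/\tau]$. Hence $S\ge\frac12$ on $[0,\infty)$ and $S\le9^{-r}$ on
$[-1/\tau,-\tau]$. Let $M=2+8\max_{\mathcal Z}\max_i\|a_i\|$. Fix an integer
$r$ with $Mm9^{-r}\max_{\mathcal Z}\|w\|\le\frac15$, and set
\[
 v(z)=-\overline G+M\sum_iS(c_i)\,w(z).
\]
Clearing denominators gives an everywhere positive polynomial $\Delta$ such
that $\Delta v$ is a polynomial map of degree $O(k)$. Estimate each monomial by
a product of coordinates from distinct samples. This is a regular rule with
$N=O(k)$ and $h(x)=\Delta(z_x)v(z_x)$.

\emph{Convergence.}
If $c_i=\phi(z)>0$, then $a_i^Tv\le4\|a_i\|-M/2<0$. By Lemma~\ref{lem:feas},
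with probability at least $1-K\|\gamma\|^2$ the iterates stay in $\chi$ and
$\phi(x^\nu)\to0$.

Let $\phi(z)\le\tau$. The indices not covered by~\eqref{eq:w} have
$\hat\lambda_i=O(\tau)$, so
\begin{equation}\label{eq:Gw}
 G^Tw\le O(1)-\|\hat\lambda\|_1 .
\end{equation}
If $\max_ic_i\ge-\tau$, then $\|\hat\lambda\|_1\ge1/(2\tau)$ and $G^Tw<0$.
Otherwise the second term of $v$ has norm at most $\frac15$. In both cases
$G^Tv\le-\|G\|/5$ whenever $\|G\|\ge\tau$. By Lemma~\ref{lem:lyap}, the
iterates cannot remain in $\chi\cap\{\phi\le\tau,\ \|G\|\ge\tau\}$ from some
index on. Infinitely many therefore have $\phi\le\tau$ and $\|G\|<\tau$.

At such an iterate,~\eqref{eq:Gw} gives $\|\hat\lambda\|_1=O(1)$. Thus
$\hat\lambda_i|c_i|\le(\hat\lambda_i\tau)^{1/2}=O(\sqrt\tau)$. The optimality
conditions of~\eqref{eq:qp}, together with~\eqref{eq:mult} and
$0\le\kappa\le\tau$, give
\[
 \|d\|^2=-g^Td+\sum_i\lambda_i(c_i-\kappa)
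 \le\tau\|d\|+\sum_i\hat\lambda_i(\kappa-c_i)+O(\tau)
 \le\tau\|d\|+O(\sqrt\tau).
\]
So $\|d\|=O(2^{-k/4})$, and $k=O(\log(1/\varepsilon))$ suffices.
\end{proof}

\section{Conclusions}

Expectation inequality constraints can be handled by a Robbins--Monro recursion
with a fixed rule, under eMFCQ and second moments alone. The batch size must be
unbounded, and its tail must be slightly heavier than exponential.
Condition~\eqref{eq:test} gives the boundary. A fixed batch leaves a worst-case
error that can be made exponentially small in its size, but no smaller.

The rule of Theorem~\ref{th:est} is built from a countable cover and a Fourier
transform in coefficient space. It remains open whether the same tails can be
reached by a rule whose arithmetic cost is comparable to that of solving the
quadratic subproblem.

\begin{thebibliography}{99}\small
\bibitem{brs} R.~Beigel, N.~Reingold, and D.~Spielman. PP is closed under
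intersection. \emph{J. Comput. System Sci.} 50, 1995.
\bibitem{bt} D.~P. Bertsekas and J.~N. Tsitsiklis. Gradient convergence in
gradient methods with errors. \emph{SIAM J. Optim.} 10, 2000.
\bibitem{beskos} A.~Beskos, O.~Papaspiliopoulos, G.~O. Roberts, and
P.~Fearnhead. Exact and computationally efficient likelihood-based estimation
for discretely observed diffusion processes. \emph{J. R. Stat. Soc. B} 68, 2006.
\bibitem{bgp} J.~H. Blanchet, P.~W. Glynn, and Y.~Pei. Unbiased multilevel
Monte Carlo: stochastic optimization, steady-state simulation, quantiles, and
other applications. arXiv:1904.09929.
\bibitem{elicit} S.~Casalaina-Martin, R.~Frongillo, T.~Morgan, and B.~Waggoner.
Multi-observation elicitation. \emph{COLT}, 2017. arXiv:1706.01394.
\bibitem{chopin} N.~Chopin, F.~R. Crucinio, and S.~S. Singh. Towards a turnkey
approach to unbiased Monte Carlo estimation of smooth functions of
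expectations. arXiv:2403.20313.
\bibitem{ghost} H.~Choudhary, F.~Facchinei, V.~Kungurtsev, L.~Lampariello, and
G.~Scutari. Ghost stochastic approximation for nonconvex optimization with
expectation constraints. arXiv:2307.02943, version of November 2026.
\bibitem{dd} D.~Davis and D.~Drusvyatskiy. Stochastic model-based minimization
of weakly convex functions. \emph{SIAM J. Optim.} 29, 2019.
\bibitem{ghostdet} F.~Facchinei, V.~Kungurtsev, L.~Lampariello, and G.~Scutari.
Ghost penalties in nonconvex constrained optimization: diminishing stepsizes
and iteration complexity. \emph{Math. Oper. Res.} 46, 2021.
\bibitem{fang} Y.~Fang, S.~Na, J.~Demmel, and J.~Lavaei. Trust-region
interior-point stochastic sequential quadratic programming for expectation
constrained optimization with heavy-tailed noise. arXiv:2612.29905.
\bibitem{hormander} L.~H\"ormander. \emph{The Analysis of Linear Partial
Differential Operators I}. Springer, 2nd edition, 1990.
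\bibitem{ingham} A.~E. Ingham. A note on Fourier transforms. \emph{J. London
Math. Soc.} 9, 1934.
\bibitem{li} Z.~Li, P.-Y. Chen, S.~Liu, S.~Lu, and Y.~Xu. Stochastic inexact
augmented Lagrangian method for nonconvex expectation constrained optimization.
\emph{Comput. Optim. Appl.} 87, 2024.
\bibitem{cssca} A.~Liu, V.~K.~N. Lau, and B.~Kananian. Stochastic successive
convex approximation for non-convex constrained stochastic optimization.
\emph{IEEE Trans. Signal Process.} 67, 2019.
\bibitem{liu} K.~Liu, M.~Chen, S.~Xiong, and Y.~Xia. Equilibrium bias and
convergence in augmented primal--dual dynamics with sampled constraints.
arXiv:2609.13925.
\bibitem{mp} M.~Minsky and S.~Papert. \emph{Perceptrons}. MIT Press, 1969.
\bibitem{np} \c{S}.~Nacu and Y.~Peres. Fast simulation of new coins from old.
\emph{Ann. Appl. Probab.} 15, 2005.
\bibitem{newman} D.~J. Newman. Rational approximation to $|x|$. \emph{Michigan
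Math. J.} 11, 1964.
\bibitem{rm} H.~Robbins and S.~Monro. A stochastic approximation method.
\emph{Ann. Math. Statist.} 22, 1951.
\bibitem{sherstov} A.~A. Sherstov. The intersection of two halfspaces has high
threshold degree. \emph{SIAM J. Comput.} 42, 2013. arXiv:0910.1862.
\bibitem{wagner} W.~Wagner. Unbiased Monte Carlo evaluation of certain
functional integrals. \emph{J. Comput. Phys.} 71, 1987.
\end{thebibliography}
\end{document}
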